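\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\greedy}{\textup{\texttt{greedy}}}

\title{One Greedy Traversal Suffices for\\ Strongly Interpretable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is strongly interpretable when the nodes of each cluster agree on the features that matter to the user. Saisubramanian, Galhotra and Zilberstein showed that $k$-center can be approximated within a factor of two under this constraint. Their algorithm tries every division of the $k$ centers among the feature values, and their proof appeals to the analysis of greedy $k$-center on each value. This paper gives a self-contained proof of a few lines, valid for every execution of their algorithm. It rests on one count: while any node is too far from the centers, each greedy step enters a new optimal cluster. The count does not require splitting the instance. Once nodes with different values are placed at infinite distance, a single $O(nk)$-time traversal achieves the guarantee, and one inequality certifies both its cost and its interpretability. With consistent tie-breaking, this traversal attains exactly the objective value of the exhaustive search.
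\end{abstract}

\section{Introduction}

A planner who assigns one policy to each cluster needs to know what its members have in common. Proximity in a space of many features does not provide such a description. Saisubramanian, Galhotra and Zilberstein~\cite{SGZ} therefore let the user name features of interest, and require a $\beta$ fraction of every cluster to agree on them. When $\beta=1$, every cluster has an exact label.

For example, take four districts along a road. Those at positions $0$ and $10$ have poor access to sanitation, and those at $1$ and $11$ have good access. Grouping by distance gives two clusters of radius $1$, neither of which has a meaningful label. Grouping by access gives two labeled clusters of radius $10$. Since the constraint can be this costly, an algorithm is measured against the best clustering that obeys it.

The main guarantee of~\cite{SGZ}, Lemma~6 of that paper, is a $2$-approximation for $k$-center with $\beta=1$. Its proof has two layers. The outer layer breaks the instance into one $k$-center problem per feature value, using the optimal division of the centers. The inner layer, which is invoked without being written out, is Gonzalez's analysis of the greedy algorithm~\cite{Gonzalez}. We know of no later proof of the guarantee.

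With only one feature value, the guarantee is Gonzalez's theorem, so every proof must cover that theorem. We show that the general problem needs no more argument than this special case. The count we use is classical in the unconstrained setting~\cite{HS,WS}; our observation is that it can be run on the constrained instance as a whole.

This paper provides: (i) a complete proof of the guarantee, using no outside result, both for the original algorithm and for a single traversal (Sections~\ref{sec:approach} and~\ref{sec:strong}); (ii) a proof that the exhaustive search gains nothing over that traversal (Section~\ref{sec:exact}); and (iii) a derivation, from the same count, of the auxiliary bound of~\cite{SGZ} on merging two initial clusters, with an example showing that it fails for later merges (Section~\ref{sec:merge}).

\section{Problem Formulation}

Let $V$ be a set of $n$ nodes with a metric $d$, and let $1\le k\le n$. Each node has one value from a set $F$ of feature values of interest. The nodes with value $f$ form the \emph{class} $V_f$, which is assumed to be nonempty. A clustering $\mathcal C$ is a partition of $V$ into $k$ clusters, each with one of its nodes as its center. Writing $c(v)$ for the center of the cluster of $v$, the objective value is
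\[
o_{kC}(\mathcal C)=\max_{v\in V} d(v,c(v)).
\]
Thus a node pays the distance to its own center.\footnote{This is the objective described in words in~\cite{SGZ}. The formula displayed there uses the nearest center of any cluster, which cannot be intended under the constraint. In our road example, their algorithm may choose centers $0$ and $1$, for which that formula gives $10$, whereas centers $0$ and $11$ give $1$.}

\begin{definition}[\cite{SGZ}]
The \textbf{interpretability score} of $\mathcal C$ is
\[
\mathcal I_F(\mathcal C)=\min_{C\in\mathcal C}\ \max_{f\in F}\frac{|C\cap V_f|}{|C|}.
\]
We call $\mathcal C$ \textbf{strongly interpretable} when this score is $1$, that is, when every cluster lies inside a class.
\end{definition}

Such a clustering exists exactly when $|F|\le k$: each class needs a cluster of its own, and the classes can be split until there are $k$ parts.

\medskip
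\noindent\textbf{Problem Statement:} Among the clusterings of maximum interpretability score, find one with the least objective value. We denote this value by $\OPT$.

\medskip
\noindent\textbf{Blocks:} Fix an optimal solution and call its $k$ clusters \emph{blocks}. The triangle inequality, applied through the center of a block, gives
\begin{equation}\label{eq:block}
d(u,v)\le 2\OPT\qquad\text{whenever $u$ and $v$ lie in the same block.}
\end{equation}

\section{Solution Approach}\label{sec:approach}

Algorithm~\ref{alg:greedy} is the farthest-first traversal of Gonzalez~\cite{Gonzalez}. We state it for a distance $\rho$ that may take the value $\infty$, and write $\rho(v,S)=\min_{x\in S}\rho(v,x)$, with $\rho(v,\emptyset)=\infty$. All ties, including the choice of the first center, may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{$\greedy(U,s,\rho)$}\label{alg:greedy}
\begin{algorithmic}[1]
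\REQUIRE Nodes $U\subseteq V$, number of centers $1\le s\le |U|$, distance $\rho$
\STATE $S\leftarrow\emptyset$
\FOR{$s$ rounds}
\STATE add to $S$ a node $v\in U\setminus S$ maximizing $\rho(v,S)$
\ENDFOR
\RETURN the clusters formed by assigning each node of $U\setminus S$ to a $\rho$-nearest center in $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
Let $U$ be a union of $s$ blocks, and suppose that $\rho\le2\OPT$ within each block. Then $\greedy(U,s,\rho)$ ends with $\rho(v,S)\le 2\OPT$ for all $v\in U$.
\end{lemma}

\begin{proof}
Suppose that $v$ is more than $2\OPT$ away from $S$ at the end, and hence in every round. Each round picks a node at least as far from $S$ as $v$, so it picks from a block that has no center yet. After $s$ rounds all $s$ blocks have a center, including the block of $v$, a contradiction.
\end{proof}

\subsection{Strong interpretability, $\beta=1$}\label{sec:strong}

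Assume, as in~\cite{SGZ}, that $|F|\le k$. An \emph{allocation} is a tuple of integers $(s_f)_{f\in F}$ with $1\le s_f\le |V_f|$ and $\sum_f s_f=k$. Algorithm~\ref{alg:enum} is the \texttt{strong-interpretability} algorithm of~\cite{SGZ}. It builds one candidate per allocation (Lines 1--2) and keeps the best (Line 3).\footnote{The original also lists tuples with some $s_f>|V_f|$. Whether these are skipped or run with fewer centers does not affect Theorem~\ref{thm:main}, since extra candidates can only lower the minimum.}

\begin{algorithm}[ht]
\caption{\texttt{strong-interpretability}~\cite{SGZ}}\label{alg:enum}
\begin{algorithmic}[1]
\FOR{each allocation $s$}
\STATE $\mathcal C_s\leftarrow\bigcup_{f\in F}\greedy(V_f,s_f,d)$
\ENDFOR
\RETURN a candidate $\mathcal C_s$ minimizing $o_{kC}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:single} moves the constraint into the distance (Line 1) and makes one call (Line 2). It takes $O(nk)$ time if each node stores its nearest center so far.

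\begin{algorithm}[ht]
\caption{\texttt{single-traversal}}\label{alg:single}
\begin{algorithmic}[1]
\STATE let $\delta(u,v)$ denote $d(u,v)$ if $u$ and $v$ are in the same class, and $\infty$ otherwise
\RETURN $\greedy(V,k,\delta)$
\end{algorithmic}
\end{algorithm}

The assertion about Algorithm~\ref{alg:enum} in the next theorem is the guarantee of~\cite{SGZ}.

\begin{theorem}\label{thm:main}
If $|F|\le k$, every execution of Algorithm~\ref{alg:enum} or Algorithm~\ref{alg:single} returns a clustering $\mathcal C$ with $\mathcal I_F(\mathcal C)=1$ and $o_{kC}(\mathcal C)\le 2\OPT$.
\end{theorem}

\begin{proof}
Each block lies inside a class, so $\delta=d\le2\OPT$ within blocks, by~\eqref{eq:block}.

For Algorithm~\ref{alg:single}, Lemma~\ref{lem:count} with $U=V$ gives $\delta(v,c(v))\le2\OPT$ for every $v$. This says both that $v$ is in the class of its center and that $d(v,c(v))\le2\OPT$.

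In Algorithm~\ref{alg:enum}, no candidate mixes classes. The candidate that gives each class as many centers as it has blocks costs at most $2\OPT$, by Lemma~\ref{lem:count} with $U=V_f$, and the output costs no more.
\end{proof}

\begin{remark}
The bound is printed with an equality sign in~\cite{SGZ}, but is described and argued there as a $2$-approximation. The factor is attained by one class of nodes at $0,1,2$ on a line, with $k=1$ and center $0$. Our proof uses optimality only through~\eqref{eq:block}. Hence $2\OPT$ may be replaced by the largest cluster diameter of any strongly interpretable clustering. In particular, the factor $2$ also holds against an optimum whose centers may lie outside their clusters.
\end{remark}

This completes the proof of the main result. The next two subsections are supplements, and it depends on neither.

\subsection{Removing the enumeration}\label{sec:exact}

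Algorithm~\ref{alg:enum} examines up to $\binom{k-1}{|F|-1}$ allocations. This is $18{,}424$ for $|F|=4$ and $k=50$, the largest setting in the experiments of~\cite{SGZ}. The single traversal finds a best one directly.

\begin{lemma}\label{lem:exact}
If every choice of a center breaks ties by one fixed ordering of $V$, then Algorithms~\ref{alg:enum} and~\ref{alg:single} return the same objective value.
\end{lemma}

\begin{proof}
For $v\in V_f$ we have $\delta(v,S)=d(v,S\cap V_f)$. So whenever Algorithm~\ref{alg:single} picks from $V_f$, it picks the node that a traversal of $V_f$ alone would pick next. By Theorem~\ref{thm:main}, it picks from every class. Its centers are therefore those of a candidate $\mathcal C_t$, and it has the same cost $r$.

Any other allocation $s$ has $s_f<t_f$ for some $f$. Consider the round in which Algorithm~\ref{alg:single} picks its $(s_f+1)$-st center $x$ in $V_f$. Since $x$ is then a farthest node of $V$, and distances to $S$ never increase, $\delta(x,S)\ge r$. At that moment $S\cap V_f$ is exactly the set of centers that $\mathcal C_s$ uses for $V_f$. Hence $o_{kC}(\mathcal C_s)\ge r$.
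\end{proof}

\subsection{Merging clusters, general $\beta$}\label{sec:merge}

For general $\beta$, the procedure in~\cite{SGZ} starts from $\greedy(V,k,d)$ and repairs the clusters. Its subroutine \texttt{boost\_majority} merges two clusters and divides the union again by feature value. Lemma~5 of~\cite{SGZ} bounds the loss by $10\OPT$ when the closest pair of nodes between the two clusters lies in one block. The proof there uses the radius bound of the initial clusters, and so establishes the following statement, which does not need $|F|\le k$.

\begin{lemma}\label{lem:merge}
Let $C$ and $C'$ be clusters returned by $\greedy(V,k,d)$. If some block meets both, then $C\cup C'$ has diameter at most $10\OPT$. Consequently, every cluster formed from its nodes has radius at most $10\OPT$.
\end{lemma}

The Appendix derives this from Lemma~\ref{lem:count}. It also shows that the bound, although stated in~\cite{SGZ} for each iteration, can fail for clusters that have already been modified.

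\section{Comparison of the Proofs}

The baseline is the proof sketch in~\cite{SGZ}, completed by the usual analysis of the greedy algorithm (see~\cite[Theorem~1]{Wilson} for a recent account). Besides the triangle inequality, it has five steps:
\begin{enumerate}
\item Read an allocation $s$ from the optimal solution.
\item Bound the optimum of each subproblem $(V_f,s_f)$ by $\OPT$.
\item In each subproblem, adjoin a worst node to the centers, and show that these $s_f+1$ nodes are pairwise at least the final radius apart.
\item Find two of them in one optimal cluster, by the pigeonhole principle.
\item Recombine the classes and pass to the best candidate.
\end{enumerate}
The three sentences that prove Lemma~\ref{lem:count} replace Steps 2--4. They involve no subproblem optimum and no set of $s_f+1$ separated nodes. For Algorithm~\ref{alg:single}, Steps 1 and 5 disappear as well, and the lemma is the entire analysis. We keep those two steps, in one sentence, to cover Algorithm~\ref{alg:enum} even when its calls make unrelated random choices. The earlier proof was already short, so the saving in length is modest. The larger saving is structural: the factor $2$ can be obtained and proved without decomposing the instance.

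\section{Related Work}

\noindent\textbf{Greedy $k$-center~~} The traversal and its factor of $2$ are due to Gonzalez~\cite{Gonzalez}. Working at the threshold $2\OPT$, and charging each uncovered node that is picked to a different optimal cluster, goes back to Hochbaum and Shmoys~\cite{HS}. The closest argument to Lemma~\ref{lem:count} that we know is in Williamson and Shmoys~\cite[Section~2.2]{WS}, who distinguish whether or not two greedy centers fall in one optimal cluster. Our lemma is that argument arranged without the case distinction, and we claim no new idea for unconstrained $k$-center. Wilson~\cite[Lemma~2]{Wilson} also compares a traversal of a subset directly with the optimum of the full instance, using separated nodes.

\medskip
\noindent\textbf{Clustering with feature constraints~~} The model, Algorithm~\ref{alg:enum}, its guarantee and the choice of allocation in its analysis all come from~\cite{SGZ}. The same authors later treated homogeneity as a constraint to be learned from demonstrations~\cite{GSZ}. Related models cap the share of each value in a cluster~\cite{Ahmadian} or prescribe the number of centers with each value~\cite{Kleindessner}. Forbidding an assignment by giving it infinite cost is a standard device, though we have not seen it applied to the guarantee of~\cite{SGZ}.

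\medskip
\noindent\textbf{Resource allocation~~} Algorithm~\ref{alg:single} always gives the next center to the class with the largest current radius. This is the marginal allocation rule for min-max problems studied by Jacobsen~\cite{Jacobsen}, and Lemma~\ref{lem:exact} is an instance of its optimality.

\section{Conclusion}

The $2$-approximation for strongly interpretable $k$-center follows from counting the optimal clusters that contain a greedy center. The count covers every execution of the original algorithm, and it shows that one traversal can replace the search over allocations. Infinite distances capture the constraint because, at $\beta=1$, it is a condition on pairs of nodes. For $\beta<1$ it depends on the composition of whole clusters, and a comparably simple guarantee would need a further idea.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:merge}}

\begin{proof}
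By Lemma~\ref{lem:count} with $U=V$ and $\rho=d$, every node is within $2\OPT$ of its center. Two nodes of the same cluster are thus within $4\OPT$. For $x\in C$ and $y\in C'$, we route through a pair $u\in C$, $v\in C'$ in a common block, as in~\cite{SGZ}. The walk $x,c(x),u,v,c(y),y$ has five steps, each of length at most $2\OPT$.
\end{proof}

\subsection{Later merges}

While the score is below $\beta$, the procedure of~\cite{SGZ} selects a cluster of least score. If its most frequent value also occurs elsewhere, \texttt{boost\_majority} merges it with the closest cluster containing that value. The two most frequent values in the union form two new clusters, and the other nodes are shared between them in proportion to their sizes.

Take $k=8$, $\beta=1$, and the following nodes on a line, with colors as feature values:
\begin{itemize}
\item sets $A\subset[-100.5,-100]$ and $A'\subset[101,101.5]$, each consisting of $7$ red, $4$ green and $3$ blue nodes;
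\item red nodes $p=0$ and $p'=1$; and
\item yellow nodes at $1000$, $1001$, $1002$ and $1003$.
\end{itemize}
The three colors in $A$, the three colors in $A'$, the pair $\{p,p'\}$ and the yellow nodes form eight clusters of cost $2$. Any strongly interpretable clustering of cost at most $2$ refines this partition, and so equals it. Thus $\OPT=2$, and $\{p,p'\}$ is a block.

The sets $A$, $A'$ and the six remaining singletons have diameter at most $1/2$ and are at least $1$ apart, so they are the initial greedy clusters. The first two iterations merge $A$ with $\{p\}$ and $A'$ with $\{p'\}$. Each merge produces a cluster with $8$ red and $2$ blue nodes, and a cluster with $4$ green nodes and $1$ blue node. The objective value is now at most $100.5$, and these four clusters tie for the least score, $4/5$.

The third iteration may select the cluster containing $p$. It is merged with the only other cluster that has red nodes, the one containing $p'$. The closest pair is $(p,p')$, which lies in one block, so this iteration meets the hypothesis of Lemma~5 of~\cite{SGZ}. One of its outputs consists of two blue nodes from $A$ and two from $A'$, and has radius at least $201$. The objective value therefore rises by more than $100$, whereas $10\OPT=20$. This does not affect Theorem~\ref{thm:main}, whose algorithms never merge clusters.

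\end{document}
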